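# Kernel-independent low-rank approximation of isotropic covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Gaussian models require low-rank approximations of a whole family of covariance matrices. We prove that, for isotropic kernels, the index set and even the interpolation matrix of such an approximation can be fixed before the kernel is known. For any $n$ points in $\mathbb R^d$ with aspect ratio $\Delta$, one set of $O(k(\log n+\log\log\Delta))$ indices and one linear interpolation rule compete with the rank-$k$ Karhunen–Loève expansion of every isotropic kernel that is positive semidefinite in dimension $d+1$. This covers all Gaussian and Matérn kernels, with unrestricted correlation length and smoothness. The error bounds are relative, and the constants depend only on $d$. Both logarithmic terms are necessary, and both disappear for quasi-uniform points. For such points and $d\ge2$, we also show that covering all isotropic kernels on $\mathbb R^d$ takes $\Theta(k^{d/(d-1)})$ indices.

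## 1. Introduction

In spatial statistics and uncertainty quantification, the covariance of a Gaussian random field is rarely known in advance. Its correlation length and smoothness are estimated or drawn from a prior, and each new value calls for a new factorization of a large dense matrix. One would like to do the expensive part of this work only once.

Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct, $n\ge 2$, and let $\Delta$ be the ratio of their largest to their smallest distance. We write $\Phi_\ell$ for the continuous functions $\varphi$ such that $\varphi(|x-y|)$ is positive semidefinite on $\mathbb R^\ell$. These classes decrease with $\ell$. The Gaussian, Matérn, rational quadratic and powered exponential kernels belong to all of them. For $\varphi\in\Phi_d$ and an index set $I$, put
$$C=\big(\varphi(|x_i-x_j|)\big)_{i,j},\qquad C_I=C(:,I)\,C(I,I)^\dagger\, C(I,:),\qquad \tau_k(C)=\sum_{j>k}\lambda_j(C).$$
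Here $C_I$ is the cross approximation, and $\tau_k(C)$ is the mean square error of the Karhunen–Loève (KL) expansion with $k$ terms.

Kressner, Latz, Massei and Ullmann [12] compute a common set $I$ for a parameterized family by a greedy method, and certify it through $\operatorname{trace}(C-C_I)$. They observe that small sets suffice and ask for a priori existence results based on properties of the kernel. The reduced basis method of [13] relies on the related expectation that one subspace serves the whole family.

For a single kernel, the theory is well developed. A trace error of $(1+\varepsilon)\tau_k(C)$ is attainable with $O(k/\varepsilon)$ indices [9], and a spectral error of $\tau_k(C)/k$ with $O(k)$ indices [8]; see also [4, 6, 14]. These indices depend on the kernel. Methods for families use a fixed random sketch [11], update the indices [15], or interpolate in the parameters [10]. Geometric index sets give optimal rates for Sobolev-type kernels [16], with constants that depend on the kernel. Closest in spirit is the universal sampling distribution of Avron et al. [1]. It treats all stationary kernels on an interval with $O(s\log^2s)$ samples, where $s$ is the effective dimension. Its guarantee holds with high probability for each fixed kernel, and the reconstruction uses that kernel.

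Our main result, Theorem 4.3, answers the question of [12] in a stronger form. There are a set $I$ with
$$|I|\lesssim k\,\big(\log 2n+\log\log3\Delta\big)$$
and a matrix $L\in\mathbb R^{n\times|I|}$, both depending only on the points and on $k$, such that the error matrix $E$ defined by $Ev=v-L\,v(I)$ satisfies
$$\|ECE^T\|\le \tau_k(C)/k\qquad\text{for all }\varphi\in\Phi_{d+2},\tag{1}$$
$$\operatorname{trace}(ECE^T)\lesssim\tau_k(C)\qquad\text{for all }\varphi\in\Phi_{d+1}.\tag{2}$$
Here $\|\cdot\|$ is the spectral norm, and $\lesssim$ hides a factor depending only on $d$. Thus the range of $L$ is a near-optimal KL space for all these kernels at once. We also prove the following.

- For quasi-uniform points, $O(k)$ indices suffice, independently of $n$. The bound of [8] is then attained by one linear algorithm for the whole class $\Phi_{d+2}$.
- The extra dimension in (2) is necessary. For $\Phi_d$ with $d\ge2$ and quasi-uniform points, the optimal size is of order $\min\{n,k^{d/(d-1)}\}$.
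- Replacing $k$ by $k/\varepsilon$ gives $\operatorname{trace}(C-C_I)\le(1+\varepsilon)\tau_k(C)$ simultaneously for all $\varphi\in\Phi_{d+2}$.
- Neither logarithmic term can be removed, even if $L$ may depend on the kernel.

Section 2 reduces the problem to band-limited kernels. Section 3 constructs $I$ and $L$ for a prescribed list of accuracies. Section 4 shows that a short list suffices and proves the main theorems. Section 5 contains the examples for the logarithmic terms, and Section 6 concludes.

## 2. Error analysis

We normalize $x_1=0$ and $\max|x_i-x_j|=1$. We write $g(X)=(g(x_i))_i$ and $B_\omega=\{\xi\in\mathbb R^d:|\xi|\le\omega\}$. The symbol $\preceq$ denotes the Löwner order.

The tail $\tau_k(A)$ of a positive semidefinite matrix is the minimum of $\operatorname{trace}((\mathsf{Id}-\Pi)A)$ over orthogonal projectors $\Pi$ of rank at most $k$. It is therefore monotone, homogeneous and superadditive. The *effective dimension*
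$$\delta(A)=\operatorname{trace}\big(A(\mathsf{Id}+A)^{-1}\big)$$
is monotone. It is subadditive, because $\operatorname{trace}(A(\mathsf{Id}+A+B)^{-1})\le\delta(A)$. Moreover, $\delta(aA)\le k+a\tau_k(A)$ for $a>0$.

### 2.1. The fixed-kernel case

We call a pair $(I,L)$ a *rule*. Cross approximation is at least as accurate as any rule with the same indices.

**Lemma 2.1.** *For every rule, $0\preceq C-C_I\preceq ECE^T$ and*
$$\operatorname{trace}(C-C_I)\le\tau_k(C)+k\|ECE^T\|.$$

*Proof.* The Schur complement $C-C_I$ is positive semidefinite, and its rows and columns in $I$ vanish. Hence $ECE^T=(C-C_I)+EC_IE^T$. The $k$ largest eigenvalues of $C-C_I$ are thus at most $\|ECE^T\|$. The others sum to at most $\tau_k(C)$, since $C-C_I\preceq C$. ∎

### 2.2. Mixtures of kernels

Let $e_\xi=(\exp(\mathrm i\,\xi\cdot x_i))_i$. Let $P_\omega$ and $S_\omega$ be the averages of $e_\xi e_\xi^*$ over the ball $B_\omega$ and over its boundary, respectively. For a rule, define
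$$\operatorname{err}_k(\omega)=\max\Big\{k\|EP_\omega E^T\|,\ \sup_{|\xi|\le\omega}|Ee_\xi|^2\Big\}.$$
Note that $\|EP_\omega E^T\|\le\sup_{|\xi|\le\omega}|Ee_\xi|^2$.

**Lemma 2.2.** *Suppose that $\operatorname{err}_k(\omega)\le\kappa\,\tau_k(P_\omega)$ for all $\omega>0$. Then $\|ECE^T\|\le\kappa\tau_k(C)/k$ for $\varphi\in\Phi_{d+2}$, and $\operatorname{trace}(ECE^T)\lesssim\kappa\tau_k(C)$ for $\varphi\in\Phi_{d+1}$.*

*Proof.* By continuity, the assumption also holds for $\omega=0$. Schoenberg's theorem [17] states that $\varphi\in\Phi_\ell$ exactly when $\varphi(|x|)$ is the Fourier transform of a finite positive mixture of uniform measures on spheres centered at $0\in\mathbb R^\ell$. For $\ell>d$, the projection to $\mathbb R^d$ of the uniform measure on the unit sphere has density proportional to $(1-|\xi|^2)^{(\ell-d)/2-1}$ on $B_1$.

For $\ell=d+2$ this gives $C=\int P_\omega\,\rho(\mathrm d\omega)$. Hence
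$$k\|ECE^T\|\le\kappa\int\tau_k(P_\omega)\,\rho(\mathrm d\omega)\le\kappa\,\tau_k(C).$$
For $\ell=d+1$ it gives $C=\int A_\omega\,\rho(\mathrm d\omega)$, where $A_\omega$ is an average of $e_\xi e_\xi^*$ over $B_\omega$ and $A_\omega\succeq cP_\omega$ with $c=c(d)>0$. So $\operatorname{trace}(EA_\omega E^T)\le\operatorname{err}_k(\omega)\lesssim\kappa\tau_k(A_\omega)$, and we integrate again. ∎

It therefore suffices to construct, for every $k$, a rule with
$$\operatorname{err}_k(\omega)\lesssim\tau_k(P_\omega)\qquad(\omega>0).\tag{3}$$
The constant $1$ in (1) is obtained by using the rule for $\lceil\kappa\rceil k$ in place of $k$.

## 3. Construction of the low-rank approximation

### 3.1. Selection of the indices

We need a variant of the barrier method of Batson, Spielman and Srivastava [2]. It combines the dimension-free upper barrier of [4, 6] with the higher-rank updates of [7].

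**Lemma 3.1.** *Let $N\in\mathbb N$, let $V\subseteq\mathbb R^n$ have dimension at most $N$, and let $M_1,\dots,M_n\succeq0$. Suppose that $M=\sum M_i$ satisfies $M\preceq\mathsf{Id}$ and $\operatorname{trace}M\le N$. Then there are weights $w_i\ge0$, at most $8N$ of them nonzero, with*
$$\sum_i w_iv_i^2\ge|v|^2\quad(v\in V),\qquad\sum_i w_iM_i\preceq9\,\mathsf{Id}.$$

*Proof.* We may assume $V\neq\{0\}$ and $M\neq0$. Let $u_i^T$ be the rows of a matrix whose columns form an orthonormal basis of $V$. Starting from $w=0$, we increase one weight per step. After $s$ steps, we require that
$$A=\sum w_iu_iu_i^T+(4N-s)\mathsf{Id},\qquad B=(4N+4s)\mathsf{Id}-\sum w_iM_i$$
be positive definite, with $\operatorname{trace}A^{-1}\le\frac14$ and $\operatorname{trace}(MB^{-1})\le\frac14$. This holds for $s=0$.

For the next step, put $A'=A-\mathsf{Id}\succeq\frac34A$, $B'=B+4\,\mathsf{Id}$, $t_i=\operatorname{trace}(M_iB'^{-1})$, and
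$$\alpha_i=\frac{u_i^TA'^{-2}u_i}{\operatorname{trace}(A'^{-1}-A^{-1})}-u_i^TA'^{-1}u_i,\qquad
\beta_i=\frac{\operatorname{trace}(MB'^{-1}M_iB'^{-1})}{\operatorname{trace}(M(B^{-1}-B'^{-1}))}+t_i.$$
Since $A'^{-1}-A^{-1}\preceq A'^{-2}$, we have $\sum\alpha_i\ge1-\frac13$. Since $B^{-1}-B'^{-1}\succeq4B'^{-2}$ and $M\preceq\mathsf{Id}$, we have $\sum\beta_i\le\frac14+\frac14$. Choose $i$ with $\alpha_i>\beta_i$ and add $1/\alpha_i$ to $w_i$.

The Sherman–Morrison formula shows that $\operatorname{trace}A^{-1}$ is unchanged. Because $\|B'^{-1/2}M_iB'^{-1/2}\|\le t_i<\alpha_i$, we have
$$0\prec(B'-M_i/\alpha_i)^{-1}\preceq B'^{-1}+\frac{B'^{-1}M_iB'^{-1}}{\alpha_i-t_i}.$$
Thus $\operatorname{trace}(MB^{-1})$ does not increase. After $8N$ steps, divide the weights by $4N$. ∎

### 3.2. One partition for all bandwidths

Let $H_\omega$ be the space of real functions in $L^2(\mathbb R^d)$ with Fourier transform supported in $B_\omega$, normed by
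$$\|g\|_\omega^2=(2\pi)^{-d}|B_\omega|\,\|g\|_{L^2}^2.$$
Its reproducing kernel is $p_\omega(x-y)$, where $p_\omega(x)$ is the average of $\exp(\mathrm i\,\xi\cdot x)$ over $B_\omega$. Consequently,
$$\{g(X):\|g\|_\omega\le1\}=\{P_\omega^{1/2}z:|z|\le1\}.\tag{4}$$

The next lemma uses adaptive partitions of the type found in [3, 5]. What matters here is that the partition does not depend on $\omega$.

**Lemma 3.2.** *Let $\nu$ be a finite Borel measure on $\mathbb R^d$, and let $\mathcal A$ be the set of its atoms of mass greater than $1$. Then $\mathbb R^d\setminus\mathcal A$ has a partition into at most $\nu(\mathbb R^d)+1$ Borel pieces $R$, exactly one of them unbounded, with $\nu(R)\le2^d$ and the following property. Whenever $\omega>0$ and $\|g\|_\omega\le1$, there are polynomials $\pi_R$ of degree less than $d$ such that*
$$\sum_R\sup_R|g-\pi_R|^2\lesssim1,$$
*and $\pi_R=0$ on the unbounded piece.*

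*Proof.* Remove $\mathcal A$ from the space and from $\nu$. Choose a half-open cube whose complement has mass at most $1$, and embed it in a dyadic system of cubes. All its subcubes of some generation have mass at most $2$, since otherwise compactness would produce an atom of mass at least $2$.

Visit the subcubes from that generation upwards. Whenever the unassigned part of a cube has mass greater than $1$, declare that part a piece and call the cube its *owner*. Each child leaves unassigned mass at most $1$, so every piece has mass at most $2^d$. What remains at the end has mass at most $2$. It is the last piece, with owner $\mathbb R^d$.

Given $g$ and $\omega$, consider the dyadic cubes $Z$ of side $h\in(1/(2\omega),1/\omega]$, and set
$$m_Z=\max_{|\alpha|\le d}h^{|\alpha|}\sup_Z|\partial^\alpha g|.$$
The Sobolev embedding on each $Z$ and the bound $\|\partial^\beta g\|_{L^2}\le\omega^{|\beta|}\|g\|_{L^2}$ give
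$$\sum_Zm_Z^2\lesssim h^{-d}\sum_{|\beta|\le2d}h^{2|\beta|}\|\partial^\beta g\|_{L^2}^2\lesssim1.$$

If the owner of $R$ is $\mathbb R^d$ or has side at least $h$, take $\pi_R=0$. Each $Z$ meets at most one such piece, namely that of the smallest owner containing $Z$. These pieces contribute at most $\sum m_Z^2$.

If the owner has side $2^{-j}h$ with $j\ge1$ and lies in $Z$, take the Taylor polynomial at its center. The error is $\lesssim2^{-jd}m_Z$, and $Z$ contains at most $2^{jd}$ such owners. These pieces contribute $\lesssim\sum_Z\sum_j2^{-jd}m_Z^2\lesssim1$. ∎

### 3.3. One rule for several accuracies

**Proposition 3.3.** *Let $K\in\mathbb N$ and $J\ge0$. Let $(a_\ell,\omega_\ell)$, $\ell=1,\dots,J$, be pairs of positive numbers, called levels, with $\delta(a_\ell P_{\omega_\ell})\le K$. Let $V_*\subseteq\mathbb R^n$ have dimension at most $K$. There is a rule with $|I|\lesssim(J+1)K$ and $EV_*=\{0\}$ such that*

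1. *$\operatorname{err}_K(\omega)\lesssim K/a_\ell$ whenever $0<\omega\le\omega_\ell$;*
2. *$\operatorname{err}_K(\omega)\lesssim n$ for all $\omega>0$, and $|Ev|^2\lesssim n\|v\|_\infty^2$ for all $v$.*

*Proof.* Add a level $0$ with $a_0=K/n$ and $\omega_0=\infty$. Call $g$ *admissible* for level $\ell$ if $\|g\|_\omega\le1$ for some finite $\omega\le\omega_\ell$, or if $g(x)=K^{-1/2}\cos(\xi\cdot x+\vartheta)$ with $|\xi|\le\omega_\ell$. For level $0$, we also admit every function with $|g|\le K^{-1/2}$.

We claim that each level has a space $V_\ell\subseteq\mathbb R^n$ and matrices $M_i^\ell\succeq0$ with
$$\dim V_\ell\lesssim K,\qquad\Big\|\sum_iM_i^\ell\Big\|\lesssim1,\qquad\operatorname{trace}\sum_iM_i^\ell\lesssim K,$$
such that, for every admissible $g$, there are $v\in V_\ell$ and $|y|\lesssim1$ with
$$a_\ell\,|g(x_i)-v_i|^2\le y^TM_i^\ell y\qquad(i=1,\dots,n).\tag{5}$$

*Step 1: a band-limited cutoff.* Fix $\ell\ge1$, write $a=a_\ell$, and rescale space so that $\omega_\ell=1$. With $\mathbf p(x)=(p_1(x-x_i))_i$, define
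$$f(x)=\mathbf p(x)^T(P_1+a^{-1}\mathsf{Id})^{-1}\mathbf p(x).$$
Approximating the constant function by such a sum of squares is suggested by Vybíral's work on Schur products [18].

Since $1-f(x)$ is a Schur complement of a positive semidefinite matrix, $0\le f\le1$. The Fourier transform of $f$ is supported in $B_2$. The reproducing property gives $\int\mathbf p\mathbf p^T\mathrm dx=(2\pi)^d|B_1|^{-1}P_1$. Diagonalizing $P_1$, we obtain
$$\int f\,\mathrm dx=(2\pi)^d|B_1|^{-1}\delta(aP_1),\qquad a\sum_i(1-f(x_i))=\delta(aP_1).$$
Let $\nu$ be the sum of $f\,\mathrm dx$ and the point masses $a(1-f(x_i))$ at $x_i$. Its total mass is $\lesssim K$. For level $0$, take $f=0$, so that $\nu$ has mass $K$.

*Step 2: splitting an admissible function.* Apply Lemma 3.2 to $\nu$. Let $\mathcal P$ consist of the functions that are arbitrary on $\mathcal A$, polynomial of degree less than $d$ on each piece, and zero on the unbounded piece. Then $\dim\mathcal P\lesssim K$.

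For each admissible $g$ there is $\pi\in\mathcal P$ such that $r=g-\pi$ vanishes on $\mathcal A$ and the numbers $\epsilon_R=\sup_R|r|$ satisfy $\sum\epsilon_R^2\lesssim1$. If $\|g\|_\omega\le1$, this is Lemma 3.2. If $|g|\le K^{-1/2}$, take $\pi=0$ outside $\mathcal A$.

Let $\Pi$ be the $L^2$ projector onto $H_3$. Since $fg\in H_3$,
$$g=\big[\Pi(f\pi)+(1-f)\pi\big]+\Pi(fr)+(1-f)r.\tag{6}$$
The bracket lies in a fixed space of dimension $\lesssim K$. For the second term,
$$\|\Pi(fr)\|_3^2\lesssim\int f^2r^2\,\mathrm dx\le\sum_R\epsilon_R^2\,\nu(R)\lesssim1.$$

*Step 3: proof of the claim.* Cover $B_3$ by $O(1)$ unit balls with centers $\xi_j$. With the unitary matrices $D_j=\operatorname{diag}(e_{\xi_j})$, we have $P_3\preceq\sum D_jP_1D_j^*$. Hence $\delta(aP_3)\lesssim K$. In the spectral decomposition $aP_3=\sum\lambda_ju_ju_j^T$, both the number of eigenvalues above $1$ and the sum of the others are therefore $\lesssim K$.

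Let $V_\ell$ be spanned by the values on $X$ of all brackets in (6) and by the $u_j$ with $\lambda_j>1$. Put $b_i=(\sqrt{\lambda_j}\,u_j(i))_{\lambda_j\le1}$. By (4) and (6), there are $v\in V_\ell$ and $|z|\lesssim1$ with
$$\sqrt a\,(g(x_i)-v_i)=b_i^Tz+\sqrt a\,(1-f(x_i))\,r(x_i).$$
For level $0$, the terms involving $\Pi$, $u_j$ and $b_i$ are absent.

Let $\chi_i$ be the coordinate vector of the piece containing $x_i$, with $\chi_i=0$ if $x_i\in\mathcal A$. Then (5) holds with
$$M_i^\ell=b_ib_i^T\oplus a(1-f(x_i))\chi_i\chi_i^T,\qquad y=\sqrt2\,\big(z,(\epsilon_R)_R\big).$$
The matrix $\sum_iM_i^\ell$ is diagonal, with entries at most $2^d$ and trace $\lesssim K$. This proves the claim.

*Step 4: the rule.* Apply Lemma 3.1 to $V=V_*+\sum_\ell V_\ell$ and a constant multiple of $M_i=\bigoplus_\ell M_i^\ell$. We may take $N\lesssim(J+1)K$. Let $I$ be the support of $w$, and let $L\,v(I)$ be the weighted least squares approximation of $v$ from $V$. Then $EV=\{0\}$ and $|L\,v(I)|^2\le\sum w_iv_i^2$. For admissible $g$, (5) gives
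$$a_\ell|Eg(X)|^2\le2\sum_i(1+w_i)\,y^TM_i^\ell y\lesssim1.$$
Both assertions follow from (4), after splitting complex vectors into real and imaginary parts. ∎

## 4. Isotropic covariance kernels

One level for each dyadic value of $\tau_k(P_\omega)$ would give (3). However, there are infinitely many such values, because $\tau_k(P_\omega)\to0$ as $\omega\to0$. We now reduce their number.

### 4.1. Effective dimension at high accuracy

Let $G_t=(\exp(-t|x_i-x_j|^2/2))_{i,j}$. The following inequality holds for every point set. It is an analytic counterpart of the fact that taking the $p$th power of a polynomial ideal multiplies its codimension by at most $p^d$.

**Lemma 4.1.** *For $a,t>0$ and $p\in\mathbb N$, we have $\delta(a^pG_{pt})\le p^{d+1}\delta(aG_t)$.*

*Proof.* Let $\mathcal F_t$ be the Fock space of entire functions on $\mathbb C^d$ with squared norm $(t/\pi)^d\int|h(z)|^2e^{-t|z|^2}\mathrm dz$. Its normalized reproducing kernels are $\kappa_z(w)=\exp(t\,w\cdot\bar z-t|z|^2/2)$, and
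$$\|h\|^2=(t/\pi)^d\int_{\mathbb C^d}|\langle h,\kappa_z\rangle|^2\,\mathrm dz.$$
The Gram matrix of the $\kappa_{x_i}$ is $G_t$. So $T=a\sum_i\kappa_{x_i}\kappa_{x_i}^*$ has the same nonzero eigenvalues as $aG_t$. Applying the last identity to the eigenvectors of $T$ yields
$$\delta(aG_t)=(t/\pi)^d\int_{\mathbb C^d}(1-v(z))\,\mathrm dz,\qquad v(z)=\langle(\mathsf{Id}+T)^{-1}\kappa_z,\kappa_z\rangle.\tag{7}$$

Let $T'$ and $v'$ be the same objects for $(a^p,pt)$. Sending the normalized kernel of $\mathcal F_{pt}$ at $z$ to $\kappa_z^{\otimes p}$ preserves inner products, and thus embeds $\mathcal F_{pt}$ in $\mathcal F_t^{\otimes p}$. Under this embedding,
$$\mathsf{Id}+T'=\mathsf{Id}+\sum_i(a\kappa_{x_i}\kappa_{x_i}^*)^{\otimes p}\preceq\mathsf{Id}+T^{\otimes p}\preceq(\mathsf{Id}+T)^{\otimes p}.$$
Inverting gives $v'\ge v^p$, and so $1-v'\le p(1-v)$. Now use (7) for both pairs of parameters. ∎

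**Corollary 4.2.** *There is $c=c(d)\in(0,1/e]$ such that, if $\tau_k(P_\omega)\le\eta$ and $0<\eta\le\eta_0:=c/n$, then*
$$\delta(\eta^{-9}P_\omega)\le2\cdot20^{d+1}k.$$

*Proof.* Put $u=\log(1/\eta)$ and $t=\omega^2/(8u)$. We have $G_t=\mathbb E\,e_\xi e_\xi^*$ for $\xi\sim\mathrm N(0,t\,\mathsf{Id})$. The density of $\xi$ is $\lesssim u^{d/2}/|B_\omega|$, and
$$\mathbb P(|\xi|>\omega)\le2^{d/2}e^{-\omega^2/(4t)}=2^{d/2}\eta^2.$$
Thus $\tau_k(G_t)\lesssim u^{d/2}\eta+n\eta^2$. For small $c$, it follows that $\tau_k(G_t)\le\eta^{1/2}$, and hence $\delta(\eta^{-1/2}G_t)\le2k$. Lemma 4.1 gives $\delta(\eta^{-10}G_{20t})\le2\cdot20^{d+1}k$.

On $B_\omega$, the density of $\mathrm N(0,20t\,\mathsf{Id})$ is at least $\omega^{-d}(u/5\pi)^{d/2}\eta^{1/5}$. For small $c$, this exceeds $\eta/|B_\omega|$. So $\eta P_\omega\preceq G_{20t}$, which proves the claim. ∎

### 4.2. Arbitrary point sets

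We will use an elementary bound for polynomials. There is $b=b(d)\ge1$ such that every $Q=\sum q_\alpha x^\alpha$ of degree at most $N$, with $N\ge1$, satisfies
$$\sum_\alpha|q_\alpha|\le b^N\Big(\frac1{|B_1|}\int_{B_1}|Q|^2\Big)^{1/2}.\tag{8}$$
To see this, expand $Q$ in orthonormal tensor Legendre polynomials on a cube inside $B_1$. Both their number and their coefficient sums are at most exponential in $N$.

**Theorem 4.3.** *For any distinct $x_1,\dots,x_n\in\mathbb R^d$ and any $k\in\mathbb N$, there is a rule with*
$$|I|\lesssim k\,(\log2n+\log\log3\Delta)$$
*that satisfies (1) and (2).*

*Proof.* We may assume $k<n$, and we prove (3). Write $T(\omega)=\tau_k(P_\omega)$ and set
$$\omega_0=\min\Big\{\eta_0,\ \frac1{b^2n},\ \frac1{2^dn},\ \frac1{4n\Delta}\Big\}.$$

*Step 1: rough bounds for $T$.* Since $|e_\xi-e_0|^2\le n|\xi|^2$, we have
$$T(\omega)\le n\omega^2\le\omega\qquad(\omega\le\omega_0).\tag{9}$$
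For a lower bound, let $\omega'=\min\{\omega,\omega_0\}$ and fix $j$. Let $\zeta_i$ have length $\omega'/(2n)$ and the direction of $x_j-x_i$. The function
$$h(x)=p_{\omega/2}(x-x_j)\prod_{i\ne j}\frac{\sin(\zeta_i\cdot(x-x_i))}{\sin(\zeta_i\cdot(x_j-x_i))}$$
lies in $H_\omega$, equals $1$ at $x_j$, and vanishes at the other points. Each denominator is at least $\omega'/(4n\Delta)\ge\omega'^2$. By (4), $P_\omega$ is invertible and $(P_\omega^{-1})_{jj}\le\|h\|_\omega^2\le2^d\omega'^{\,4-4n}$. Therefore
$$T(\omega)\ge1/\operatorname{trace}P_\omega^{-1}\ge\min\{\omega,\omega_0\}^{4n}.\tag{10}$$

*Step 2: the levels.* Fix a finite set $\Omega\subset(0,\infty)$. We divide it into classes of three types, and assign one level to each nonempty class.

- **(a)** $T(\omega)>\eta_0$ and $\eta/2<T(\omega)\le\eta$, where $\eta=n2^{-j}$, $j\ge0$. The level is $(k/\eta,\omega^*)$, with $\omega^*$ the largest member of the class.
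- **(b)** $\omega>\omega_0$ and $\eta^2<T(\omega)\le\eta$, where $\eta=\eta_0^{2^j}$, $j\ge0$. The level is $(\eta^{-9},\omega^*)$, with $\omega^*$ the largest member.
- **(c)** $\omega\le\omega_0$ and $\omega^{2q}<T(\omega)\le\omega^q$, where $q=2^j$, $j\ge0$. The level is $(\omega_*^{-9q},\omega_*)$, with $\omega_*$ the *smallest* member.

By (9) and (10), these classes cover $\Omega$. There are $\lesssim\log2n$ classes of type (a). By (10), type (b) requires $2^j\le4n\log(1/\omega_0)$, and type (c) requires $q\le4n$. Altogether,
$$J\lesssim\log2n+\log\log3\Delta,$$
independently of $\Omega$.

Every level has effective dimension at most $K=2\cdot20^{d+1}k$. This follows from $\delta(aA)\le k+a\tau_k(A)$ for type (a), and from Corollary 4.2 for the other types. Take the rule of Proposition 3.3 with $V_*=\{0\}$.

*Step 3: the error on $\Omega$.* For type (a), $\operatorname{err}_k(\omega)\lesssim\eta\le2T(\omega)$. For type (b), $\operatorname{err}_k(\omega)\lesssim k\eta^9\le\eta^2<T(\omega)$.

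For type (c), we extrapolate from $\omega_*$ to $\omega\ge\omega_*$. Let $z\in\mathbb C^n$ be a unit vector and $F(\xi)=z^*Ee_\xi$. The mean of $|F|^2$ over $B_{\omega_*}$ is at most $\|EP_{\omega_*}E^T\|\lesssim\omega_*^{9q}$. Let $Q$ be the Taylor polynomial of $F$ at $0$ of degree less than $N=3q$. By Proposition 3.3(2),
$$|F(\xi)-Q(\xi)|\lesssim\sqrt n\,|\xi|^N.$$
Applying (8) to $Q(\omega_*\,\cdot)$ gives
$$\sup_{B_\omega}|F|\lesssim(b\omega/\omega_*)^N\big(\omega_*^{9q/2}+\sqrt n\,\omega_*^N\big)+\sqrt n\,\omega^N.$$
Since $b^2\omega\le1/n$, squaring and maximizing over $z$ yields
$$\sup_{|\xi|\le\omega}|Ee_\xi|^2\lesssim\omega_*^{3q}+n(b^2\omega)^{3q}\omega^{3q}\le2\omega^{3q}\le2T(\omega)/n.$$
As $k<n$, this again gives $\operatorname{err}_k(\omega)\lesssim T(\omega)$.

*Step 4: all frequencies.* Let $\Omega$ increase through finite sets that exhaust the positive rationals. There are finitely many possible sets $I$, and $\|E\|^2\lesssim n$ by Proposition 3.3(2). Along a subsequence, $I$ is therefore constant and $L$ converges. The limit satisfies (3) for rational $\omega$, and by continuity for all $\omega$. ∎

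### 4.3. Quasi-uniform point sets

In this subsection we assume $\Delta^d\le\gamma n$ and allow constants to depend on $\gamma$ as well. This covers grids and quasi-uniform meshes of a fixed domain.

We use Yomdin's discrete Remez inequality [19] in the following form. Let $Z\subset B_1$ be $\epsilon$-separated, with $\epsilon\le1$ and $|Z|\epsilon^d\ge\beta>0$. There are $c,c'>0$, depending only on $d$ and $\beta$, such that
$$\sup_{B_1}|Q|\le c'^N\max_Z|Q|\qquad(\deg Q\le N,\ 1\le N\le c/\epsilon).\tag{11}$$

We treat balls and spheres together. Let $(A_\omega,s)$ stand for $(P_\omega,d)$ or, if $d\ge2$, for $(S_\omega,d-1)$. By the decay of Bessel functions, the squared entries at distance $r$ are $\lesssim(1+\omega r)^{-d-1}$ and $\lesssim(1+\omega r)^{1-d}$, respectively. Comparing the sum over the $1/\Delta$-separated points with an integral gives, in both cases,
$$\|A_\omega\|_F^2\lesssim n+n^2\omega^{-s}.\tag{12}$$

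Let $\sigma$ be the uniform probability measure on the unit ball or sphere, respectively. Let $m$ be the smallest integer for which the space $U\subset L^2(\sigma)$ of polynomials of degree at most $m$ has dimension greater than $k$. Then $m\asymp k^{1/s}$.

**Lemma 4.4.** *There is an integer $N$ with $m<N\lesssim m$ such that either $n\lesssim N^d$ or*
$$\tau_k(A_\omega)\ge\frac n2\min\{1,(2e\omega/N)^{2N}\}\qquad(\omega>0).$$

*Proof.* We choose $N$ below and assume that $n/N^d$ exceeds a sufficiently large constant. Note that $k\le N^d$ and $n\le(3\Delta)^d$.

We have $\tau_k(A_\omega)\ge n-\sqrt k\,\|A_\omega\|_F$. By (12), this is at least $n/2$ for $\omega\ge c_0m$, with a suitable $c_0\ge1$.

Now let $\omega\le c_0m$. For $Y\in U$ of unit norm, put
$$u(x)=\int e^{\mathrm i\omega\theta\cdot x}\,Y(\theta)\,\sigma(\mathrm d\theta).$$
In the spherical case, represent $Y$ by its harmonic extension. In both cases, its mean square on $B_1$ is at most $1$, so its coefficient sum is at most $b^m$ by (8). Since $\int\bar YY\,\mathrm d\sigma=1$, some moment $\int\theta^\alpha Y\,\mathrm d\sigma$ with $|\alpha|\le m$ has modulus at least $b^{-m}$. The corresponding Taylor coefficient of $u$ has modulus at least
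$$b^{-m}\omega^{|\alpha|}/\alpha!\ge\big(\omega/(c_0bm)\big)^m.$$

Let $Q$ be the Taylor polynomial of $u$ of degree less than $N$. By (8), $\sup_{B_1}|Q|\ge b^{-N}(\omega/(c_0bm))^m$. Inequality (11) applies to every subset containing at least half of the points. Hence $|Q(x_i)|\ge(\omega/(c_1m))^N$ for at least half of the indices $i$, with $c_1\ge1$ independent of $N$.

Choose $N=\lceil3ec_1m\rceil$. Since $|u-Q|\le(e\omega/N)^N$ on $B_1$, these indices satisfy $|u(x_i)|\ge(2e\omega/N)^N$. The squared singular values of the map $Y\mapsto u(X)$ on $L^2(\sigma)$ are the eigenvalues of $A_\omega$. As $\dim U>k$, we conclude that $\lambda_{k+1}(A_\omega)\ge\frac n2(2e\omega/N)^{2N}$. ∎

**Theorem 4.5.** *Let $\Delta^d\le\gamma n$ and $k\in\mathbb N$.*

1. *There is a rule with $|I|\lesssim k$ that satisfies (1) and (2).*
2. *If $d\ge2$, there is a rule with $|I|\lesssim\min\{n,k^{d/(d-1)}\}$ such that $\operatorname{trace}(ECE^T)\lesssim\tau_k(C)$ for all $\varphi\in\Phi_d$.*
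3. *Let $d\ge2$ and $\kappa\ge1$. If $k\ge k_0(d,\kappa)$ and a rule satisfies $\operatorname{trace}(ECE^T)\le\kappa\tau_k(C)$ for all $\varphi\in\Phi_d$, then $|I|\gtrsim\min\{n,k^{d/(d-1)}\}$.*

*Proof.* Take $N$ from Lemma 4.4, for balls in part 1 and for spheres in part 2. If $n\lesssim N^d$, use all indices. Otherwise, apply Proposition 3.3 with $J=0$, $K=N^d$, and $V_*$ the values on $X$ of the polynomials of degree less than $N$. Then $|I|\lesssim N^d$.

Subtracting from $e_\xi$ its Taylor polynomial gives $|Ee_\xi|^2\lesssim n(e|\xi|/N)^{2N}$. Together with Proposition 3.3(2) and $k\le N^d\lesssim4^N$, this yields
$$\operatorname{err}_k(\omega)\lesssim n\min\{1,(2e\omega/N)^{2N}\}\lesssim\tau_k(A_\omega).$$
For balls, this is (3), which proves part 1. For spheres, it gives $\operatorname{trace}(ES_\omega E^T)\lesssim\tau_k(S_\omega)$. Every $C$ with $\varphi\in\Phi_d$ is a mixture of the $S_\omega$, so part 2 follows as in Lemma 2.2.

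For part 3, take $m$ as in the spherical case and put $W=m/(2e)$. For $\omega\le W$, each function $\theta\mapsto e^{\mathrm i\omega\theta\cdot x_i}$ is within $2^{-m}$ of a spherical polynomial of degree less than $m$. These polynomials form a space of dimension at most $k$, so $\tau_k(S_\omega)\le n4^{-m}$.

The matrix $P_W$ is an average of these $S_\omega$, and $\mathsf{Id}-E$ has rank at most $|I|$. For large $k$, the Eckart–Young theorem therefore gives
$$n-\sqrt{|I|}\,\|P_W\|_F\le\tau_{|I|}(P_W)\le\operatorname{trace}(EP_WE^T)\le\kappa n4^{-m}\le n/2.$$
By (12), $|I|\gtrsim\min\{n,W^d\}$. ∎

The last argument uses only the rank of $\mathsf{Id}-E$. It therefore applies to every kernel-independent reduced basis.

### 4.4. Cross approximation and sampling

**Corollary 4.6.** *Let $k\in\mathbb N$ and $0<\varepsilon\le1$. There is one index set $I$ such that*
$$\operatorname{trace}(C-C_I)\le(1+\varepsilon)\,\tau_k(C)\qquad\text{for all }\varphi\in\Phi_{d+2}.$$
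*Its size is $\lesssim(k/\varepsilon)(\log2n+\log\log3\Delta)$ in general, and $O_{d,\gamma}(k/\varepsilon)$ if $\Delta^d\le\gamma n$.*

*Proof.* Use (1) with $\lceil k/\varepsilon\rceil$ in place of $k$, and apply Lemma 2.1. ∎

Let $C(\theta)$ be any measurable family of such matrices, and let $\mu'$ be a prior with $\int\operatorname{trace}C(\theta)\,\mu'(\mathrm d\theta)<\infty$. Let $\mu$ and $\widehat\mu$ be the corresponding mixtures of $\mathrm N(0,C(\theta))$ and $\mathrm N(0,C_I(\theta))$. By [12, Theorem 2.6], their squared Wasserstein distance is at most the mean trace of the residual. Hence
$$\mathrm W_2(\mu,\widehat\mu)^2\le(1+\varepsilon)\int\tau_k(C(\theta))\,\mu'(\mathrm d\theta),$$
where $I$ depends neither on the family nor on the prior.

The matrix $L$ permits cheaper sampling. Draw $Z\sim\mathrm N(0,C(I,I))$ and return $LZ$. This takes $|I|^2$ kernel evaluations and $O(|I|^3+n|I|)$ operations, and needs no separable expansion in $\theta$. Coupling $Y\sim\mathrm N(0,C)$ with $L\,Y(I)$ bounds the squared Wasserstein error by $\operatorname{trace}(ECE^T)\lesssim\tau_k(C)$.

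Since the size in Theorem 4.5(1) does not depend on $n$, the result passes to the continuum.

**Corollary 4.7.** *Let $D\subset\mathbb R^d$ be compact and Jordan measurable, with nonempty interior. For each $k$ there are $O_D(k)$ points $z_i\in D$ and functions $\psi_i\in L^2(D)$ such that*
$$\Big\|g-\sum_ig(z_i)\psi_i\Big\|_{L^2(D)}^2\le\frac1k\sum_{j>k}\lambda_j$$
*for every $\varphi\in\Phi_{d+2}$ and every $g$ in the unit ball of its reproducing kernel Hilbert space. Here $\lambda_j$ are the eigenvalues of the covariance operator on $L^2(D)$.*

*Proof.* Apply Theorem 4.5(1) to $X=D\cap h\mathbb Z^d$, for which $\Delta^d/n$ stays bounded as $h\to0$. Then $h^d|Eg(X)|^2\le h^d\tau_k(C)/k$.

Extend the columns of $L$ to functions that are constant on the grid cells. They are bounded in $L^2$, since $\|E\|^2\lesssim n$. Along a subsequence, the nodes converge and these functions converge weakly. This subsequence does not depend on $\varphi$.

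Subtract the first $k$ terms of the eigenfunction expansion from the kernel. Then $h^d\tau_k(C)$ is at most a Riemann sum of the diagonal of the remainder, and this sum tends to $\sum_{j>k}\lambda_j$. Weak lower semicontinuity of the norm completes the proof. ∎

## 5. Examples

We show that both logarithmic terms in Theorem 4.3 are needed. The points lie on a line, so the examples apply in every dimension. Fix $\kappa\ge1$. By Lemma 2.1, it suffices to bound from below the size of any set $I$ whose cross approximation has trace error at most $\kappa$ times the KL error for every correlation length $\theta$.

**Example 5.1 (the term $\log n$).** Take the kernel $e^{-|x-y|/\theta}$ and $B=\lceil13\kappa\rceil$. For $j\le J$ and $i\le k$, place a cluster of $m_j=B^{J+1-j}$ equispaced points in $[iR^j,iR^j+1]$. Here $n=k\sum m_j\le2kB^J$ and $R=(4nk)^2$.

Let $\theta=R^{j-1/2}$. Predict each cluster of generation $j$ by one of its values, all earlier generations by one common value, and all later generations by zero. In the first two groups, the mean square error per point is at most $4kR^{j-1}/\theta=1/n$. Thus
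$$\tau_{k+1}(C)\le1+k\sum_{l>j}m_l\le3km_j/B.$$

Each cluster of generation $j$ is at distance at least $2\theta$ from all other clusters. If it contains no index of $I$, the Markov property shows that each of its points has conditional variance at least $\tanh2>1/2$. Missing half of these clusters would cost at least $km_j/4>\kappa\tau_{k+1}(C)$.

Hence $|I|\ge kJ/2\gtrsim_\kappa k\log(n/k)$, although $\log\log\Delta=O(\log\log n)$.

**Example 5.2 (the term $\log\log\Delta$).** Take the kernel $e^{-(x-y)^2/(2\theta^2)}$. Let $J\le m$, $n=mJ$, $k=11m$, $R=2\kappa(4n)^{4n}$ and $R_j=R^{8^j}$. The points form the clusters
$$D_j=\{R_j+i/(mR_j):0\le i<m\},\qquad j=1,\dots,J.$$
In a scaled variable $s=(x-x_0)/\theta$, the functions $e^{-s^2/2}s^l/\sqrt{l!}$ form an orthonormal basis of the reproducing kernel Hilbert space. On an interval of length $\rho\theta$, the first $q$ of them leave a variance of at most $\rho^{2q}$ per point.

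Let $\theta=R_j^{1/2}$. The earlier clusters together have $\rho\le\theta^{-1/2}$, and we give them $8m$ terms. The cluster $D_j$ is represented exactly with rank $m$. A cluster $D_i$ with $i>j$ has $\rho\le\theta^{-2\cdot8^{i-j}}$, and we give it $\lceil2m/8^{i-j}\rceil$ terms. The total rank is at most $11m$, so $\tau_k(C)\le n\theta^{-8m}$.

Suppose that some $x_0\in D_j$ is not selected. Let $s'$ run over the scaled positions of all other points. The function $e^{-s^2/2}\prod_{s'}(1-s/s')$ equals $1$ at $x_0$ and vanishes at all selected points. We have $|s'|\ge1/(m\theta^3)$ within $D_j$ and $|s'|\ge1$ otherwise. Its squared norm is therefore at most $n!\,4^nm^{2m}\theta^{6m}$, and
$$\operatorname{trace}(C-C_I)\ge\big(n!\,4^nm^{2m}\theta^{6m}\big)^{-1}>\kappa n\theta^{-8m}.$$

So every point must be selected, and $|I|=kJ/11$. Since $\log\log\Delta\lesssim_\kappa J+\log n$, the choice $J=m$ gives $|I|\gtrsim_\kappa k\log\log\Delta$, while $\log n=O(\log k)$.

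## 6. Conclusions

Small common index sets exist for the standard isotropic covariance models, on every point set and over the whole parameter range. It is enough that the kernel be positive semidefinite in one additional dimension, and then the basis can be fixed in advance as well. On quasi-uniform meshes, this costs only a constant factor in the rank and in the error. This agrees with the discretization invariance observed in [12].

The construction for quasi-uniform points uses no kernel evaluations. For arbitrary points, our proof ends with a compactness argument and is an existence result. We have not shown that the greedy algorithm of [12] finds sets of these sizes, and we have not optimized the dependence on $d$. Both questions remain open, as does the extension to families with unbounded anisotropy.
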